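# EXACT LIMITS TO THE ESTIMATION OF COPULA INTEGRALS WHEN THE MARGINALS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

Key words and phrases: multivariate copula, consistent estimation, minimax lower bound, virtual continuity, aggregate loss.

## ABSTRACT

Let $C$ be the copula of a continuous distribution function $H$ on $\mathbb R^p$, $p\ge2$, with unknown marginals, and let $g:[0,1]^p\to[0,1]$ be a Borel function. We find the least possible value of $\sup_H\limsup_n E|T_n-\int g\,dC|$ over all estimators $T_n$ based on a random sample. It is zero if and only if $g$ is a pointwise limit of continuous functions on $Z^p$ for some $Z\subset[0,1]$ of measure one. We also find the limit of the minimax mean absolute error, and we show that a rate of convergence valid for every $H$ exists only for virtually continuous $g$. The lower bounds persist when one marginal is known and the others are known up to an arbitrarily small analytic distortion.

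## 1. INTRODUCTION

Fix $p\ge2$, write $I=[0,1]$, and let $\lambda$ be Lebesgue measure on $I$. Let $X_1,X_2,\ldots$ be independent vectors with a continuous distribution function $H(x)=C(F(x))$, where $F=(F_1,\ldots,F_p)$ lists the marginals. We identify copulas with measures on $I^p$. They form a set $\mathcal C$ that is compact under weak convergence, which is written $\Rightarrow$ and is metrized by the uniform distance $\|\cdot\|$ between distribution functions. Throughout, $g:I^p\to[0,1]$ is Borel and

$$L_g(C)=\int g\,dC. \tag{1.1}$$

An estimator is a sequence of real Borel functions $T_n=T_n(X_1,\ldots,X_n)$.

Carriere (1994) convolves the empirical distribution function $\hat H_n$ with continuous kernels $K_n\Rightarrow\delta_0$ and shows that the copula $\tilde C_n$ of the result satisfies $\tilde C_n\Rightarrow C$ almost surely (a.s.). So $L_g(C)$ is consistently estimable when $g$ is continuous. His argument starts from the consistency of $\hat H_n$ on each Borel set, yet ends with continuous test functions only. We ask how much of this loss is necessary.

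With known marginals none is, since the average of the $g(F(X_i))$ has mean absolute error at most $1/(2\sqrt n)$. With unknown marginals we study

$$e(g)=\inf_{(T_n)}\sup_H\limsup_{n\to\infty}E|T_n-L_g(C)|,\qquad M_n(g)=\inf_{T_n}\sup_H E|T_n-L_g(C)|, \tag{1.2}$$

where $H$ ranges over all continuous distribution functions. The main result, Theorem 3.1, evaluates $e(g)$ for every $g$. Theorem 3.4 evaluates $\lim M_n(g)$. For the indicator of a set $A$, with $\kappa(B)=\sup_C C(B)$, the answers are

$$e(1_A)=\tfrac12\max\{\kappa(N(A)),\,\kappa(N(A^c))\},\qquad \lim_n M_n(1_A)=\tfrac12\kappa(\operatorname{cl}A\cap\operatorname{cl}A^c). \tag{1.3}$$

Here $N(A)$ is the part of the cube where $A$ is not locally a countable union of closed sets. The topological words have the measure-theoretic meaning given in Section 2.

Later work on copula estimators gives sufficient conditions for particular procedures. Fermanian, Radulović and Wegkamp (2004) obtain root-$n$ limits under smoothness assumptions. Mainik (2015) treats the distribution of a sum, proving consistency for absolutely continuous copulas and the rate $n^{-1/2}$ under further conditions. Abstract topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Hoppen et al. (2011) relate uniform estimability to continuity for parameters of permutations. The capacity $\kappa$ is studied by Côté and Wang (2026). We know of no earlier evaluation of the quantities in (1.2), and no earlier description of the functions $g$ for which $L_g(C)$ is consistently estimable.

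Our lower bounds need only a small model. Fix continuous distribution functions $F_1^0,\ldots,F_p^0$ and $0<\delta<1$. Let $\mathcal H_0$ consist of all $H=C(F)$ with $C\in\mathcal C$, $F_1=F^0_1$, and $F_k=\psi_k^{-1}\circ F_k^0$ for $k\ge2$, where

$$\psi_k(v)=v+\delta\sum_{j\ge1}\frac{\xi_{kj}\,v^j(1-v)}{(j+1)!},\qquad |\xi_{kj}|\le1 .$$

The derivative of $v^j(1-v)$ lies in $[-1,1]$ on $I$. So $\psi_k$ is an analytic increasing bijection of $I$ with $|\psi_k'-1|\le\delta$. Let $\psi_1$ be the identity. A sample from $H$ is then given by $X_{ki}=(F_k^0)^{-1}(\psi_k(U_{ki}))$, where the $U_i$ are independent with law $C$.

Write $\bar P_C$ and $\bar E_C$ for probability and expectation when the $\xi_{kj}$ are independent, uniform on $[-1,1]$, and independent of the $U_i$. The following lemma lets us treat all estimators, and not just those based on ranks.

**Lemma 1.1.** If $T(X_1,\ldots,X_n)$ is bounded and Borel, then $C\mapsto\bar E_CT$ is continuous on $\mathcal C$.

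*Proof:* Suppose $|T|\le1$. Split the array $(U_{ki})$ into its first row $u$ and its other rows $v$. Let $t(u,v)$ be the integral of $T$ over the $\xi_{kj}$. Let $V$ be the open set of those $v$ whose entries lie in $(0,1)$ and are distinct within each row.

Fix the $\xi_{kj}$ with $j>n$. For $v\in V$, the array $(\psi_k(v_{ki}))_{k\ge2}$ is an affine function of the remaining coefficients. Its linear part is block diagonal, and each block is a Vandermonde matrix with rows and columns multiplied by nonzero numbers. So the array is uniform on a nondegenerate parallelepiped that moves continuously with $v$, and its law is continuous in total variation. By dominated convergence this remains true after the fixed coefficients are integrated out. Hence $\sup_u|t(u,v')-t(u,v)|\to0$ as $v'\to v\in V$.

Let $\epsilon>0$. Each row has law $\lambda^n$ whatever $C$ is, so some compact $V_0\subset V$ has probability at least $1-\epsilon$ under every $C$. A partition of unity gives finitely many points $v_l$ and continuous $b_l\ge0$, with $\sum b_l\le1$, such that $|t(u,v)-\sum_l t(u,v_l)b_l(v)|\le\epsilon$ for $v\in V_0$. Approximate the $t(\cdot,v_l)$ in $L^1(\lambda^n)$ by continuous functions $a_l$, with total error at most $\epsilon$. Then $\bar E_CT$ is within $4\epsilon$ of $\int\sum_l a_l(u)b_l(v)\,dC^{\otimes n}$ for every $C$. The last integral is continuous in $C$. ■

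## 2. THE ENVELOPES AND THE DEFECT OF A FUNCTION

All subsets of $I^p$ below are Borel. A set $A$ is *negligible* if $\kappa(A)=0$. A statement holds *quasi everywhere* (q.e.) if it holds off a negligible set.

For a finite measure $\gamma$ on $I^p$, write $|\gamma|$ for its mass and $\gamma_k$ for its marginals. Write $\eta\preceq\gamma$ if $\eta_k\le\gamma_k$ for all $k$. Let $\mathcal S$ be the compact metrizable space of measures with all $\gamma_k\le\lambda$. For $\gamma\in\mathcal S$ put

$$\gamma^+=\gamma+(1-|\gamma|)^{1-p}\bigotimes_{k=1}^p(\lambda-\gamma_k), \tag{2.1}$$

with $\gamma^+=\gamma$ if $|\gamma|=1$. This is a copula that depends continuously on $\gamma$. In particular, members of $\mathcal S$ vanish on negligible sets.

We use the duality theorem of Kellerer (1984) in the following form. If $\mu_1,\ldots,\mu_p$ are finite Borel measures on $I$ of equal mass, then

$$\sup\{\eta(A):\eta_k=\mu_k\ \forall k\}=\inf\sum_k\int\phi_k\,d\mu_k, \tag{2.2}$$

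where the infimum is over Borel $\phi_k:I\to[0,1]$ with $\sum_k\phi_k(u_k)\ge1$ on $A$. If $A$ is negligible, take $\mu_k=\lambda$ and add up a sequence of such families with summable integrals. The sums are finite almost everywhere, so $A$ misses $Z^p$ for some $Z$ with $\lambda(Z)=1$.

A *box* is a product of $p$ Borel subsets of $I$. A set is *box-closed* if its complement is a countable union of boxes. It is *σ-closed* if it is a countable union of box-closed sets. Boxes and closed sets are box-closed, as are finite unions and countable intersections of box-closed sets. For real Borel $\phi_k$, the set $\{\sum\phi_k(u_k)\ge s\}$ is box-closed, because its complement is the union of the boxes $\prod\{\phi_k<r_k\}$ over rational $r_k$ with $\sum r_k<s$.

These notions, and the substance of the next lemma, come from Erdos, Katavolos and Shulman (1998) and Vershik, Zatitskiy and Petrov (2014).

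**Lemma 2.1.**

i) The map $\gamma\mapsto\gamma(D)$ is continuous on $\mathcal S$ if $D$ is a box, and upper semicontinuous if $D$ is box-closed.

ii) Every family of boxes has a countable subfamily whose union, called the *essential union*, contains each member of the family q.e.

iii) Given countably many box-closed sets $D_j$ and a negligible set $A$, there are compact sets $Z_1\subset Z_2\subset\cdots\subset I$ with $\lambda(Z_m)\to1$ such that every $D_j\cap Z_m^p$ is compact and $A\cap Z_m^p=\emptyset$.

*Proof:* For a box $R=\prod R_k$, continuous $f_k:I\to[0,1]$, and $\gamma\in\mathcal S$,

$$\int\Big|1_R(u)-\prod_kf_k(u_k)\Big|\,d\gamma\le\sum_k\int|1_{R_k}-f_k|\,d\lambda. \tag{2.3}$$

So $\gamma(R)$ is a uniform limit of continuous functions of $\gamma$. A countable union of boxes is also a countable disjoint union of boxes, and i) follows.

For ii), the sets $\{\gamma\in\mathcal S:\gamma(R)>0\}$ are open. By the Lindelöf property, countably many of them have the same union as all of them. Let $G$ be the union of the corresponding boxes. The restriction of a copula to $G^c$ lies in none of these open sets, so it vanishes on every box of the family.

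For iii), apply Lusin's theorem to the sides of all the boxes that make up the complements of the $D_j$. This gives compact sets of measure near one that meet each side, and its complement, in a compact set. Take them inside a set $Z$ of measure one with $A\cap Z^p=\emptyset$, and pass to finite unions. ■

Let $\operatorname{cl}A$ be the complement of the essential union of the boxes $R$ for which $R\cap A$ is negligible. Up to negligible sets, this is the smallest box-closed set that contains $A$ q.e. It need not be the Euclidean closure.

**Lemma 2.2.** Let $\gamma\in\mathcal S$ be concentrated on $\operatorname{cl}A$. There are measures $\eta^j\Rightarrow\gamma$ with the same marginals as $\gamma$ and with $\eta^j(A^c)\to0$. Consequently $\gamma$ is a weak limit of measures $\eta\preceq\gamma$ concentrated on $A$.

*Proof:* Partition $I^p$ into cubes $Q$ of side $1/j$. Fix $Q$ and let $\mu_k$ be the marginals of $\gamma|_Q$. If $\sum\phi_k(u_k)\ge1$ on $A$, then the same holds q.e. on $\operatorname{cl}A$, because the set where it holds is box-closed. Hence $\sum\int\phi_k\,d\mu_k\ge\gamma(Q)$. By (2.2), some measure with marginals $\mu_k$ gives $A$ mass at least $(1-1/j)\gamma(Q)$. Its marginals force it to live on $Q$. Let $\eta^j$ be the sum of these measures over $Q$. For the last assertion, restrict $\eta^j$ to $A$. ■

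For rational $b\in[0,1]$, let $B_b=\operatorname{cl}\{g\ge b\}$, with $B_0=I^p$. Taking countable intersections, we may choose these sets to decrease in $b$. Define the envelopes

$$g^*(u)=\sup\{b:u\in B_b\},\qquad g_*=1-(1-g)^*. \tag{2.4}$$

Then $g_*\le g\le g^*$ q.e.

Call $g$ *virtually continuous* if its restriction to $Z^p$ is continuous for compact sets $Z$ of measure arbitrarily near one. Vershik et al. (2014) call this proper virtual continuity. For $p=2$, the first assertion below corresponds to the rectification of a transport cost by Beiglböck and Pratelli (2012).

**Lemma 2.3.** $L_{g^*}$ is the smallest upper semicontinuous majorant of $L_g$ on $\mathcal C$, and $L_{g_*}$ is its largest lower semicontinuous minorant. Moreover, the following are equivalent: $g$ is virtually continuous; $L_g$ is continuous; $g^*=g_*$ q.e.

*Proof:* For $0<t\le1$, the set $\{g^*\ge t\}=\bigcap_{b<t}B_b$ is box-closed. So $L_{g^*}(C)=\int_0^1C(g^*\ge t)\,dt$ is upper semicontinuous by Fatou's lemma.

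Given $C$ and $m$, split $C$ into its restrictions to $B_{l/m}\setminus B_{(l+1)/m}$ for $0\le l\le m$, where $B_b=\emptyset$ for $b>1$. Apply Lemma 2.2 to the $l$-th piece with $A=\{g\ge l/m\}$, and add. This gives copulas $C^j\Rightarrow C$ with $\liminf L_g(C^j)\ge L_{g^*}(C)-1/m$. The assertion about $g^*$ follows, and that about $g_*$ is symmetric.

If $g$ is continuous on a compact set $Z^p$, a Tietze extension $h:I^p\to[0,1]$ satisfies $|L_g-L_h|\le p\lambda(I\setminus Z)$. So virtual continuity makes $L_g$ continuous. If $L_g$ is continuous, then $L_{g^*}=L_{g_*}$, and so $g^*=g_*$ q.e. In that case Lemma 2.1 iii) gives sets $Z_m^p$ on which $g_*=g=g^*$, $g^*$ is upper semicontinuous, and $g_*$ is lower semicontinuous. Thus $g$ is continuous on each $Z_m^p$. ■

We next define the function that governs $e(g)$. For rationals $0\le a<b\le1$, call a box $R$ *$(a,b)$-separable* if some σ-closed set $D$ satisfies

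$$R\cap\{g\ge b\}\subset D\subset\{g>a\}\quad\text{q.e.}$$

Let $N_{a,b}$ be the complement of the essential union of these boxes. The *defect* of $g$ is

$$\omega_g=\sup_{a<b}\,(b-a)\,1_{N_{a,b}}. \tag{2.5}$$

For $g=1_A$, a box $R$ is separable exactly when $R\cap A$ equals a σ-closed set q.e. Then $N_{a,b}$ does not depend on $(a,b)$. We call it $N(A)$, so that $\omega_g=1_{N(A)}$ q.e.

The next two lemmas supply the upper and lower bounds in Theorem 3.1.

**Lemma 2.4.** There are box-closed sets $D_j$ and numbers $a_j\in[0,1]$ such that $f=\sup_ja_j1_{D_j}$ satisfies $g-\omega_g\le f\le g$ q.e.

*Proof:* For each pair $(a,b)$ there is a σ-closed set $D_{a,b}$ with $\{g\ge b\}\setminus N_{a,b}\subset D_{a,b}\subset\{g>a\}$ q.e. Put $f=\sup a1_{D_{a,b}}$. This function has the required form, and $0\le f\le g$ q.e.

Take $u$ outside the countably many exceptional sets and a rational $a$ with $0\le a<g(u)-\omega_g(u)$. Choose a rational $b$ with $a+\omega_g(u)<b\le g(u)$. Then $u\notin N_{a,b}$ by (2.5). Hence $u\in D_{a,b}$ and $f(u)\ge a$. ■

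For $\gamma\in\mathcal S$ and $\epsilon>0$, put $\mathcal S(\gamma,\epsilon)=\{\eta\preceq\gamma:|\eta|>|\gamma|-\epsilon\}$. The following lemma adapts an idea from the Hurewicz-type separation theorem of Kechris, Louveau and Woodin (1987). That theorem concerns points, whereas we must move whole measures without increasing their marginals.

**Lemma 2.5.** Let $\gamma\in\mathcal S$ be nonzero and concentrated on $N_{a,b}$, and let $\epsilon>0$. There is a nonempty set $Y\subset\mathcal S(\gamma,\epsilon)$, with a Polish topology at least as fine as the weak topology, such that:

i) every member of $Y$ is concentrated on $\{g\ge b\}$;

ii) the weak closure of every nonempty open subset of $Y$ contains a member of $\mathcal S(\gamma,\epsilon)$ concentrated on $\{g\le a\}$.

*Proof:* Put $A=\{g\le a\}$ and $B=\{g\ge b\}$. Call a set *small* if it is contained q.e. in a σ-closed set whose intersection with $A$ is negligible. Countable unions of small sets are small, and a box $R$ is separable exactly when $R\cap B$ is small.

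Give $B$ a Polish topology that refines its usual one and has the same Borel sets (Kechris, 1995, Theorem 13.1). Let $d$ be a compatible metric and $(O_i)$ a countable base. Let $G_i$ be the essential union of the boxes $R$ for which $R\cap O_i$ is small, and put

$$B'=B\setminus\bigcup_i(G_i\cap O_i),\qquad E_i=\operatorname{cl}(O_i\cap B').$$

The set $B\setminus B'$ is small. We claim that

$$N_{a,b}\subset\operatorname{cl}B'\quad\text{and}\quad E_i\subset\operatorname{cl}(E_i\cap A)\qquad\text{q.e.} \tag{2.6}$$

If $R$ is a box and $R\cap B'$ is negligible, then $R\cap B$ is small and $R$ is separable. This gives the first inclusion.

For the second, suppose $R\cap E_i\cap A$ is negligible. Then the box-closed set $R\cap E_i$ is small. So $R\cap O_i\cap B'$ is small, and therefore $R\cap O_i$ is small. Thus $R\subset G_i$ q.e., which makes $R\cap O_i\cap B'$ negligible. By the definition of $E_i$, the set $R\cap E_i$ is then negligible. This proves (2.6).

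Let $Y$ consist of the members of $\mathcal S(\gamma,\epsilon)$ concentrated on $B'$. It is nonempty by (2.6) and Lemma 2.2, and i) is clear. Give $Y$ the topology of weak convergence on $(B,d)$, which is metrized by the bounded Lipschitz distance.

The finite measures on $(B,d)$ form a Polish space, in which $\{\eta\preceq\gamma\}$ is closed. On this closed set $\eta\mapsto\eta(R\cap O_i)$ is lower semicontinuous for every box $R$. Indeed, by (2.3) it is a uniform limit of the lower semicontinuous maps $\eta\mapsto\int_{O_i}\prod f_k\,d\eta$. Hence concentration on $B'$ is a closed condition. The condition on the mass is open, so $Y$ is Polish.

To prove ii), take $\eta$ in an open set $\mathcal O\subset Y$ and let $\zeta>0$. Choose finitely many $O_i$ of $d$-diameter less than $\zeta$, and disjoint sets $W_i\subset O_i\cap B'$ that carry all but less than $\zeta$ of the mass of $\eta$. By (2.6) and Lemma 2.2, there are measures $\sigma^i\preceq\eta|_{W_i}$, concentrated on $E_i\cap A$, whose sum $\sigma$ has mass greater than $|\eta|-2\zeta$.

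Each $\sigma^i$ lives on $\operatorname{cl}(O_i\cap B')$. A second use of Lemma 2.2 gives $\eta^{ij}\preceq\sigma^i$, concentrated on $O_i\cap B'$, with $\eta^{ij}\Rightarrow\sigma^i$ on $I^p$ as $j\to\infty$. Put $\eta^j=\sum_i\eta^{ij}$. Then $\eta^j\Rightarrow\sigma$, and $|\eta^j|>|\eta|-2\zeta$ for large $j$.

Let $|\phi|\le1$ be 1-Lipschitz for $d$. Replacing $\phi$ on the $i$-th piece of each measure by its value at one point of $O_i$ shows that $|\int\phi\,d\eta-\int\phi\,d\eta^j|\le4\zeta$ for large $j$. So, if $\zeta$ is small enough, then $\sigma\in\mathcal S(\gamma,\epsilon)$ and $\eta^j\in\mathcal O$ for all large $j$. ■

## 3. THE LEAST ERROR OF AN ESTIMATOR

For the upper bounds we use Carriere's construction with a data-dependent kernel, uniform on a cube whose side is smaller than every gap between observations in any coordinate. The result $C_n$ is the checkerboard copula. It spreads mass $1/n$ uniformly over each cell $\prod_k((R_{ki}-1)/n,R_{ki}/n]$, where $R_{ki}$ is the rank of $X_{ki}$.

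Each point of the $i$-th cell is within $\|\hat H_n-H\|+1/n$ of $F(X_i)$ in every coordinate. The Lipschitz property of $C$ therefore gives $\|C_n-C\|\le(p+1)\|\hat H_n-H\|+p/n$. By Kiefer (1961), $P(\|\hat H_n-H\|>t)\le c_pe^{-nt^2}$ for all $H$, $n$ and $t>0$. Hence

$$\sum_n\sup_HP(\|C_n-C\|>n^{-1/4})<\infty. \tag{3.1}$$

We can now state the main theorem. Put

$$e_g(C)=\tfrac12\max\Big\{\int\omega_g\,dC,\ \int\omega_{1-g}\,dC\Big\}. \tag{3.2}$$

**Theorem 3.1.** Let $g:I^p\to[0,1]$ be Borel. Then $e(g)=\sup_Ce_g(C)$. More precisely:

i) There is an estimator with values in $[0,1]$, depending only on $g$ and the ranks, such that $\limsup_n|T_n-L_g(C)|\le e_g(C)$ a.s. for every continuous $H$.

ii) Every estimator satisfies $\sup_{H\in\mathcal H_0}\limsup_nE|T_n-L_g(C)|\ge\sup_Ce_g(C)$.

*Proof:* The formula follows from i), ii) and Fatou's lemma.

i) Take $f$ from Lemma 2.4 and put $\Phi=L_f+\frac12L_{\omega_g}$. Then $|\Phi-L_g|\le e_g$. Both $f$ and $\omega_g$ are increasing limits of simple functions with box-closed upper level sets. So $\Phi$ is an increasing limit of upper semicontinuous functions, and each set $\{\Phi>t\}$ is a countable union of compact subsets of $\mathcal C$.

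Let $\Psi$ be one minus the corresponding function for $1-g$. Then $|\Psi-L_g|\le e_g$, and each $\{\Psi<t\}$ is a countable union of compact sets.

We can therefore list pairs $(\mathcal K_i,J_i)$, $i\ge1$, each consisting of a nonempty compact subset of $\mathcal C$ and a closed half-line with rational endpoint, with the following property. For each rational $t$, the sets paired with $[t,\infty)$ have union $\{\Phi>t\}$, and those paired with $(-\infty,t]$ have union $\{\Psi<t\}$.

As in Dembo and Peres (1994), we give priority to the earliest sets that fit the data. Call $i$ *active* at time $n$ if $i\le n$ and $C_n$ is within $n^{-1/4}$ of $\mathcal K_i$. Start with $\Lambda=\mathbb R$ and go through the active indices in increasing order, replacing $\Lambda$ by $\Lambda\cap J_i$. If this intersection would be empty, stop and let $T_n$ be the point of $\Lambda$ nearest to $J_i$. If that never happens, let $T_n$ be the point of the final $\Lambda$ nearest to $0$.

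Call $i$ *true* if $C\in\mathcal K_i$. By (3.1), almost surely each fixed index is, for all large $n$, active if and only if it is true. There are two cases.

Suppose every finite family of true half-lines has a common point. Then $T_n$ eventually lies in each true half-line, so
$$\Phi(C)\le\liminf T_n\le\limsup T_n\le\Psi(C).$$

Otherwise the procedure eventually stops at one fixed true index. Its output is then an endpoint of one of two disjoint true half-lines $(-\infty,s]$ and $[t,\infty)$, so
$$\Psi(C)<s\le T_n\le t<\Phi(C).$$

In both cases all limit points of $T_n$ lie between $\Phi(C)$ and $\Psi(C)$, and hence within $e_g(C)$ of $L_g(C)$. Truncating $T_n$ to $[0,1]$ does not increase the error.

ii) We may assume $0\le T_n\le1$. Let $r$ be the left side of the inequality, and put $\theta_n(C)=\bar E_CT_n$. By Lemma 1.1 each $\theta_n$ is continuous. By Fatou's lemma,

$$\limsup_n|\theta_n(C)-L_g(C)|\le r\qquad\forall\,C\in\mathcal C. \tag{3.3}$$

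Fix $C$ with $\int\omega_g\,dC>0$, and let $0<\epsilon<\int\omega_g\,dC$. By monotone convergence in (2.5), we can write $C=\gamma^0+\gamma^1+\cdots+\gamma^m$, where for $l\ge1$ the measure $\gamma^l$ is nonzero and concentrated on some $N_{a_l,b_l}$, and

$$\sum_{l=1}^m(b_l-a_l)|\gamma^l|\ge\int\omega_g\,dC-\epsilon .$$

Put $\alpha=\int g\,d\gamma^0+\sum a_l|\gamma^l|$ and $\beta=\int g\,d\gamma^0+\sum b_l|\gamma^l|$.

For $y=(\eta^1,\ldots,\eta^m)\in\prod_l\mathcal S(\gamma^l,\epsilon/m)$, define the copula $C_y=(\gamma^0+\sum\eta^l)^+$ by (2.1). It is weakly continuous in $y$, and the mass added in (2.1) is less than $\epsilon$. Call $y$ *low* if each $\eta^l$ is concentrated on $\{g\le a_l\}$, and *high* if each is concentrated on $\{g\ge b_l\}$. Then

$$L_g(C_y)\le\alpha+\epsilon\ \text{ for low }y,\qquad L_g(C_y)\ge\beta-\epsilon\ \text{ for high }y. \tag{3.4}$$

Let $Y$ be the product of the Polish spaces that Lemma 2.5 gives for the pairs $(\gamma^l,\epsilon/m)$. All its points are high. Consider the open sets

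$$V_j=\{y\in Y:\theta_n(C_y)<\alpha+r+2\epsilon\ \text{ for some }n\ge j\}.$$

The weak closure of any nonempty open $\mathcal O\subset Y$ contains a low point $y'$. By (3.3) and (3.4), $\theta_n(C_{y'})<\alpha+r+2\epsilon$ for some $n\ge j$. By weak continuity, the same inequality holds at some point of $\mathcal O$. So every $V_j$ is dense.

Baire's theorem gives a point $y\in\bigcap_jV_j$. Since $y$ is high,

$$\beta-\epsilon-r\le\liminf_n\theta_n(C_y)\le\alpha+r+2\epsilon .$$

Hence $2r\ge\beta-\alpha-3\epsilon\ge\int\omega_g\,dC-4\epsilon$. Let $\epsilon\to0$, and repeat the argument with $1-g$ and $1-T_n$. ■

The estimator in i) shows that the bound is attained and is not offered as a practical procedure. When $e(g)=0$, a linear functional of $C_n$ is enough.

**Corollary 3.2.** For Borel $g:I^p\to[0,1]$, the following are equivalent:

i) some estimator converges in probability to $L_g(C)$ for every $H\in\mathcal H_0$;

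ii) $\omega_g=\omega_{1-g}=0$ q.e.;

iii) there are a set $Z\subset I$ with $\lambda(Z)=1$ and continuous functions on $I^p$ that converge to $g$ at every point of $Z^p$;

iv) there are continuous functions $g_n$ such that $\int g_n\,dC_n\to L_g(C)$ a.s. for every continuous $H$.

*Proof:* Clearly iv) implies i). After truncation to $[0,1]$, i) implies ii) by Theorem 3.1.

Assume ii). By Lemma 2.4, both $g$ and $1-g$ equal q.e. a function of the form $\sup a_j1_{D_j}$. Apply Lemma 2.1 iii) to all these sets $D_j$ and to the exceptional set, and put $Z=\bigcup Z_m$. The sets $\{g>t\}$ and $\{g<t\}$ meet $Z^p$ in countable unions of compact sets, and hence so does the preimage of every open set.

A real function on a separable metric space whose preimages of open sets are $F_\sigma$ is a pointwise limit of continuous functions (Kechris, 1995, Theorem 24.10). Take such a sequence on $Z^p$, restrict its $m$-th term to $Z_m^p$, and extend continuously to $I^p$. This proves iii).

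Assume iii), with functions $h_m$ truncated to $[0,1]$. Each $L_{h_m}$ is uniformly continuous on $\mathcal C$. Let $m(n)\to\infty$ so slowly that $|L_{h_{m(n)}}(C')-L_{h_{m(n)}}(C)|\le1/m(n)$ whenever $\|C'-C\|\le n^{-1/4}$. Then $g_n=h_{m(n)}$ satisfies iv), by (3.1) and dominated convergence. ■

We turn to uniform errors and rates. Let $\mathcal D$ be either $\mathcal C$ or the set of absolutely continuous copulas. Say that $g$ *admits a rate on $\mathcal D$* if there are an estimator and positive numbers $\epsilon_n\to0$ such that $T_n-L_g(C)=O_P(\epsilon_n)$ for every $H\in\mathcal H_0$ with $C\in\mathcal D$. The implied constants may depend on $H$.

**Lemma 3.3.** If $g$ admits a rate on $\mathcal D$, then $L_g$ agrees on $\mathcal D$ with a continuous function on $\mathcal C$.

*Proof:* Consider the increasing sets

$$\Gamma_m=\{(C,t)\in\mathcal C\times I:\ \bar P_C(|T_n-t|\le m\epsilon_n)\ge3/4\ \ \forall n\}.$$

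If $(C,t)$ is a limit of points of $\Gamma_m$, Lemma 1.1 gives $\bar P_C(|T_n-t|\le m\epsilon_n+\zeta)\ge3/4$ for all $\zeta>0$. So $\Gamma_m$ is compact. Since $\epsilon_n\to0$, each $C$ is paired with at most one $t$. Thus $\Gamma_m$ is the graph of a continuous function $f_m$ on a compact set $\mathcal K_m$.

For $C\in\mathcal D$, the sequence $(T_n-L_g(C))/\epsilon_n$ is tight for each value of $(\xi_{kj})$. By dominated convergence it is tight under $\bar P_C$. So the $\mathcal K_m$ cover $\mathcal D$, and $f_m=L_g$ on $\mathcal D\cap\mathcal K_m$.

The set $\mathcal D$ is convex and complete in total variation. By Baire's theorem there are $m$, $C_0\in\mathcal D$ and $0<s<1$ such that $(1-s)C_0+sC\in\mathcal K_m$ for all $C\in\mathcal D$. This extends to all $C\in\mathcal C$ because $\mathcal D$ is weakly dense. The required function is

$$C\mapsto s^{-1}\{f_m((1-s)C_0+sC)-(1-s)L_g(C_0)\}.\qquad ■$$

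**Theorem 3.4.** Let $g:I^p\to[0,1]$ be Borel and put $M(g)=\frac12\sup_C\int(g^*-g_*)\,dC$. Then $M_n(g)\ge M(g)$ for every $n$, even if $H$ is restricted to $\mathcal H_0$, and $M_n(g)\to M(g)$. Moreover, the following are equivalent: $M(g)=0$; $g$ admits a rate on $\mathcal C$; $g$ is virtually continuous.

*Proof:* Suppose $0\le T_n\le1$ has mean absolute error at most $r$ on $\mathcal H_0$. The continuous function $\theta_n(C)=\bar E_CT_n$ is within $r$ of $L_g$. By Lemma 2.3, $\theta_n-r\le L_{g_*}\le L_{g^*}\le\theta_n+r$. So $r\ge M(g)$.

Conversely, the upper semicontinuous function $L_{g^*}-M(g)$ lies below the lower semicontinuous function $L_{g_*}+M(g)$. By Hahn's insertion theorem a continuous function $\phi$ lies between them, and then $|\phi-L_g|\le M(g)$. By uniform continuity and (3.1), the estimator $\phi(C_n)$ has mean absolute error at most $M(g)+o(1)$, uniformly in $H$.

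If $M(g)=0$, Markov's inequality gives a rate. A rate on $\mathcal C$ makes $L_g$ continuous by Lemma 3.3. Lemma 2.3 supplies the remaining implications. ■

## 4. ESTIMATORS FOR PROBABILITIES OF EVENTS

We first return to the kernel estimator. By Carriere's theorem and Lemma 2.3, almost surely $L_g(\tilde C_n)\to L_g(C)$ for all virtually continuous $g$ at once. Corollary 3.2 covers more functions, including the indicator of every closed set, but its estimator depends on $g$. The next result shows that no single estimate of the measure $C$ can do the same.

**Proposition 4.1.** Let $\mu_n$ be probability measures on $I^p$ that depend measurably on $X_1,\ldots,X_n$. For every $\epsilon>0$ there are a continuous $H$ and a closed set $A$ such that $C(A)>1-\epsilon$ and $\mu_n(A)=0$ a.s. for every $n$.

*Proof:* For $0<t<1$, let $H_t$ be the law of a vector $x$ whose coordinates other than $x_2$ are independent and uniform on $I$, with $x_2=x_1+1\{x_1\le t\}$. Its second marginal is uniform on $[t,1+t]$. Its copula gives mass $1-t$ to $A_t=\{u_1-u_2=t\}$.

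All the $H_t$ are dominated by one finite measure $\nu$, the sum of the laws with $x_2=x_1$ and with $x_2=x_1+1$. The sets $A_t$ are disjoint, so for each sample $\mu_n(A_t)=0$ for all but countably many $t$. By Fubini's theorem, for almost every $t$ we have $\mu_n(A_t)=0$ $\nu^{\otimes n}$-almost everywhere, for every $n$. Choose such a $t<\epsilon$. ■

Next, suppose that the copula is learned from data with unknown marginals and is then combined with specified continuous loss distributions. Let $q_k$ be their quantile functions, given arbitrary finite values at $0$ and $1$. The aggregate loss is $S(u)=\sum_kq_k(u_k)$.

**Corollary 4.2.** Let $g=1\{S\le s\}$ and $\kappa_s=\sup_CC(S=s)$. Then $L_g(C)$ has an estimator that is strongly consistent for every continuous $H$, while $M_n(g)\to\kappa_s/2$. If $\kappa_s>0$, then $g$ admits no rate, even on the absolutely continuous copulas. For losses uniform on $I$ and $0<s<p$,

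$$\lim_nM_n(g)=\min(s,\,p-s)/p. \tag{4.1}$$

*Proof:* The sets $\{S\le s\}$ and $\{S\ge s\}$ are box-closed, and their complements are σ-closed. So $\omega_g=\omega_{1-g}=0$ q.e., and Corollary 3.2 applies.

Suppose that a box $R\subset(0,1)^p$ meets $\{S=s\}$ in a non-negligible set, and take a nonzero $\gamma\in\mathcal S$ on the intersection. Translating $\gamma$ by $t$ in the first coordinate moves out of $R$ a mass of at most $\lambda(R_1\setminus(R_1-t))$, which tends to $0$ with $t$. Since $q_1$ is strictly increasing on $(0,1)$, neither $R\cap\{S>s\}$ nor $R\cap\{S<s\}$ is negligible. Hence

$$\operatorname{cl}\{S<s\}=\{S\le s\},\qquad \operatorname{cl}\{S>s\}=\{S\ge s\}\qquad\text{q.e.} \tag{4.2}$$

Thus $g^*-g_*=1\{S=s\}$ q.e., and Theorem 3.4 gives the limit.

Suppose $g$ admits a rate on the absolutely continuous copulas, and let $\phi$ be the continuous function from Lemma 3.3. On those copulas $\phi(C)=C(S<s)=C(S\le s)$. By density and semicontinuity, $C(S<s)\le\phi(C)\le C(S\le s)$ on all of $\mathcal C$. Lemma 2.3 and (4.2) then give $C(S\le s)\le\phi(C)\le C(S<s)$. So $\kappa_s=0$.

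For (4.1) we may assume $s\le p/2$, by symmetry. A measure in $\mathcal S$ of mass $m$ on $\{S=s\}$ has $sm=\sum_k\int u_k\ge pm^2/2$, so $m\le2s/p$. Equality is attained because $p$ uniform variables on $[0,2s/p]$ can be coupled to have a constant sum (Wang and Wang, 2016). ■

Finally, we give events for which consistency fails. For $0\le c\le1$, put

$$A=\{u:u_1-u_2\text{ is rational}\},\qquad B=(A\cap\{u_1\le c\})\cup(A^c\cap\{u_1>c\}),$$

where the superscript in $A^c$ denotes the complement.

**Corollary 4.3.** We have $e(1_B)=\frac12\max(c,1-c)$. However, every estimator that converges in distribution under each $H\in\mathcal H_0$ satisfies $\sup_{H\in\mathcal H_0}\limsup_nE|T_n-C(B)|\ge1/2$.

For $c=1$, no estimator of $C(A)$ has a smaller worst-case limiting error than the constant $1/2$. For $c=1/2$ the error can be halved, but only by an estimator that fails to converge for some $H$.

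*Proof:* For $|t|<1$, let $\gamma^t\in\mathcal S$ be the measure on $I^p\cap\{u_1-u_2=t\}$ given by Lebesgue measure in the coordinates $u_2,\ldots,u_p$. It is weakly continuous in $t$.

A non-negligible box $R$ has positive volume, and this volume equals $\int\gamma^t(R)\,dt$. By Lemma 2.1 i), $\gamma^t(R)>0$ on some open interval $J$. So neither $R\cap A$ nor $R\setminus A$ is negligible.

If $R\setminus A$ equalled a σ-closed set q.e., Lemma 2.1 i) would make $\{t\in J:\gamma^t(R\setminus A)>0\}$ an $F_\sigma$ set. But this is the set of irrationals in $J$, which is not $F_\sigma$. On the other hand, $A$ is σ-closed. Therefore $N(B)=\{u_1>c\}$ and $N(I^p\setminus B)=\{u_1\le c\}$ q.e. Theorem 3.1 gives the first assertion.

For the second, note that $g=1_B$ has $g^*=1$ and $g_*=0$ q.e. Truncate $T_n$ to $[0,1]$. The continuous functions $\theta_n(C)=\bar E_CT_n$ then converge pointwise, and by Baire's theorem their limit $\theta$ has a point of continuity. By Lemma 2.3, in every neighborhood of that point $L_g$ takes values arbitrarily near $0$ and arbitrarily near $1$. So $\sup_C|\theta(C)-L_g(C)|\ge1/2$, and (3.3) completes the proof. ■
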